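# A Second-Moment Proof of the Risk Bound for an Adaptive Flat-Top Density Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Politis, Tarassenko and Vasiliev proposed a recursive flat-top kernel density estimator whose bandwidths are computed from an estimate of the smoothness. Their main theorem gives a mean square error bound for every sample size, together with strong consistency. A short proof is given under their assumptions. It treats both of their smoothness classes at once and uses no moment beyond the second. Their leading term is obtained with an arbitrarily small coefficient, and the remainder has the same order as theirs but different constants. Two examples show that the original remainder constants are not valid in general if the unspecified numbers in them must be independent of the density.

**Keywords:** adaptive density estimation; flat-top kernel; recursive estimator; smoothness class; mean square error; strong consistency

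## 1. Introduction

Consider the estimation of a probability density $f$ at a point $x$ from an i.i.d. sample $X_1,\dots,X_n$. If $f$ has smoothness $r$, a kernel of sufficiently high order with bandwidth $n^{-1/(2r+1)}$ has mean square error (MSE) of order $n^{-2r/(2r+1)}$; see [1]. A flat-top kernel [2] serves for all $r$, so only the bandwidth has to be adapted.

One way to adapt is to compare estimators with different bandwidths [3,4]. Another is to estimate the smoothness itself; see [5] for a wavelet estimator of it. Recursive estimators, which give each observation its own bandwidth, originate in [6]. Their almost sure behavior is studied in [7,8], and risk bounds and bandwidth selection for them are treated in [9].

Politis, Tarassenko and Vasiliev [10] estimate $r$ from the empirical characteristic function and insert the running estimate into a recursive estimator $\hat f_n$. Their main result, Theorem 3, states that $\hat f_n(x)\to f(x)$ almost surely (a.s.) and that

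$$E(\hat f_n(x)-f(x))^2\le \Psi_\gamma(n)+\frac{\tilde C_1}{n^2}+\frac{\tilde C_2}{n},\qquad n\ge1, \tag{1}$$

with an explicit leading term $\Psi_\gamma$. We know of no proof other than theirs. It applies Burkholder's inequality to the empirical characteristic function and derives almost sure convergence of the smoothness estimator. It then applies Burkholder's inequality again, with a multi-index expansion, to moments of high order of $\hat f_n$.

None of these steps is needed. Chebyshev's inequality shows that the $j$-th smoothness estimate is inaccurate with probability at most $j^{-1+o(1)}$. Although this bound is not summable, it is enough, because the $j$-th bandwidth is never below $1/(j+1)$. Inaccurate estimates therefore cost only $n^{-1+o(1)}$ in MSE, which the leading term absorbs. The same second-moment bounds give strong consistency.

We retain from [10] the statistic $J_j$ used to locate the smoothness estimate, and the splitting of the error into a martingale and a conditional bias. For non-random bandwidths the latter is the usual bias–variance calculation, as in Proposition 2.3 of [9]. The passage from second moments to almost sure convergence is the classical proof of the strong law by Kronecker's lemma [11]. What we add is the absorption argument and the margin in Lemma 1 that makes room for it.

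Sections 2 and 3 introduce the model and the smoothness estimator. Section 4 states the theorem and explains why our remainder constants differ from those of [10]. Proofs are collected in Section 5, where the theorem is proved in full in Sections 5.1 and 5.2. Section 6 concludes.

## 2. Set-Up and Assumptions

Throughout, $f$ is continuous and $f\le\bar f<\infty$. Write
$$\phi(s)=Ee^{isX_1},\qquad \phi_j(s)=\frac1j\sum_{k=1}^je^{isX_k}.$$
We assume that
$$r=\sup\Big\{t\ge0:\int|s|^t|\phi(s)|\,ds<\infty\Big\}\in(0,\infty).$$
As in [10], $f\in\mathcal F_r^+$ if the supremum is attained, and $f\in\mathcal F_r$ otherwise. In the first case put $\gamma=0$ and $\sigma=1$. In the second, fix any $\gamma\in(0,r)$ and put $\sigma=0$. In both cases let $q=r-\gamma$.

Let $\lambda$ be an even measurable function with values in $[-1,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside some interval $[-c,c]$. The associated flat-top kernel is
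$$K(u)=\frac1{2\pi}\int\lambda(s)e^{-isu}\,ds,\qquad K_h(u)=\frac1hK\Big(\frac uh\Big).$$
Define
$$C_1=\bar f\int K^2,\qquad \beta(h)=\frac1\pi\int_{|s|>1/h}|\phi(s)|\,ds,\qquad \Delta_\gamma(h)=\int_{|s|>1/h}|s|^{r-\gamma}|\phi(s)|\,ds.$$
The functions $\beta$ and $\Delta_\gamma$ are finite and non-decreasing. For $h\le1$,

$$\beta(h)\le\pi^{-1}h^q\Delta_\gamma(h),\qquad \beta(h)=O(h^t)\quad\text{for every }t<r. \tag{2}$$

## 3. Estimation of the Smoothness

Fix $H>0$ and positive sequences with $A_j<B_j$, $A_j\to\infty$, $\delta_j\to0$, $\rho_j\to\infty$ and

$$\sum_j B_j^{2m_0(\rho_j+1+\delta_j)}j^{-m_0}<\infty\quad\text{for some }m_0\ge2. \tag{3}$$

Put
$$S_j(t)=\int_{A_j<|s|<B_j}|s|^{t+\sigma\delta_j}|\phi(s)|\,ds,$$
and let $\hat S_j(t)$ be the same integral with $\phi_j$ in place of $\phi$. The two smoothness estimators of [10] are the cases $\sigma=1$ and $\sigma=0$ of
$$r(j)=\min\Big[\rho_j,\ \inf\{t\in\{\delta_j,2\delta_j,\dots\}:\hat S_j(t)\ge H\}\Big].$$
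We assume that

$$S_j(r-\delta_j)\to0,\qquad S_j(r)\to\infty. \tag{4}$$

These are exactly the conditions defining the sets $\mathcal C_+^*$ and $\mathcal C^*$ in [10]. For $f\in\mathcal F_r^+$ the first limit is automatic.

For the analysis only, fix $\kappa>1$ and $0<d<H/\kappa$. All large $j$ satisfy

$$A_j\ge1,\qquad \delta_j\le q,\qquad \rho_j\ge r,\qquad S_j(r-\delta_j)+d<H/\kappa,\qquad S_j(r)-d\ge\kappa H. \tag{5}$$

For such $j$ set
$$\eta_j=\frac{\ln\kappa}{\ln B_j},\qquad e_j=\frac{4B_j^{2(r+1+\delta_j)}}{d^2j}.$$

**Lemma 1.** *If $j$ satisfies (5), then*
$$P\big(|r(j)-r|>\delta_j-\eta_j\big)\le e_j.$$
*Moreover, (3) and $\rho_j\to\infty$ imply $e_j=j^{-1+o(1)}$ and $\eta_j\ln j\to\infty$.*

## 4. Adaptive Estimation of the Density

### 4.1. The Main Theorem

Write $p(t)=1/(1+2t)$. The estimator of [10] is
$$\hat f_n(x)=\frac1n\sum_{j=0}^{n-1}K_{\hat h_j}(x-X_{j+1}),\qquad \hat h_0=1,\quad \hat h_j=(j+1)^{-p(r(j))}.$$
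With $\bar h_0=1$ and $\bar h_j=(j+1)^{-p(\rho_j)}$, every sample satisfies

$$(j+1)^{-1}\le\hat h_j\le\bar h_j\le1. \tag{6}$$

The leading term in (1) is
$$\Psi_\gamma(n)=\frac1{n^2}\sum_{j=1}^nv_j+\frac1n\sum_{j=1}^nw_j,$$
where
$$v_j=C_1j^{p(q-\delta_j)},\qquad w_j=\frac{\tilde h_{j-1}^{2q}\Delta_\gamma^2(\tilde h_{j-1})}{4\pi^2},\qquad \tilde h_{j-1}=j^{-p(q+\delta_j)}.$$
If $p(q-\delta_j)$ is undefined for some initial $j$, then $v_j$ may be given any non-negative value.

To specify the remainder, put $a=p(q)$, $\theta_j=j^{-2\eta_j/(1+4r)^2}$ and
$$V_j=2C_1\big(\theta_jj^{p(r-\delta_j)}+je_j\big),\qquad W_j=\beta^2\big(\theta_jj^{-p(r+\delta_j)}\big)+\beta^2(1)e_j.$$
For $\varepsilon>0$, let $N=N(\varepsilon)$ be the least positive integer such that every $j\ge N$ satisfies (5) and

$$4V_j\le\varepsilon v_j,\qquad 2W_j\le\varepsilon\big(w_j+\tfrac14C_1a\,j^{a-1}\big). \tag{7}$$

All these quantities are non-random and independent of $n$ and $x$.

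**Theorem 1.** *Let $f\in\mathcal F_r^+$ and $\gamma=0$, or let $f\in\mathcal F_r$ and $0<\gamma<r$. Let the sequences of Section 3 satisfy (3) and (4). Then, for every $x$:*

*1°. For each $\varepsilon>0$ the index $N$ is finite, and for all $n\ge1$,*
$$E(\hat f_n(x)-f(x))^2\le\varepsilon\Psi_\gamma(n)+\frac{C_1N(N+1)}{n^2}+\frac2n\sum_{j=0}^{N-1}\beta^2(\bar h_j).$$

*2°. $\hat f_n(x)\to f(x)$ a.s.*

The choice $\varepsilon=1$ gives (1). Since $n\Psi_\gamma(n)\to\infty$, the theorem also shows that the MSE is $o(\Psi_\gamma(n))$.

### 4.2. The Remainder Constants

The constants of [10] involve the indices
$$n_1=\sup\{j:S_j(r-\delta_j)>H-1\},\qquad n_2=\sup\{j:S_j(r)<H+1\},$$
where $\sup\emptyset=0$. They also involve two unspecified numbers $C',C''$ arising from Burkholder's inequality. With $z_j=\bar h_{j-1}^{2q}\Delta_\gamma^2(\bar h_{j-1})$, they are

$$\begin{aligned}
\tilde C_1&=C_1\Big(\sum_{j\le n_1}j+C'\sum_{j>n_1}\frac{B_j^{4m_0(r+1)}}{j^{2m_0-1}}\Big),\\
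\tilde C_2&=\bar f^2+\frac1{4\pi^2}\Big(\sum_{j\le n_2}z_j+C''\sum_{j>n_2}z_j\frac{B_j^{2m_0(r+1+\delta_j)}}{j^{m_0}}\Big).
\end{aligned} \tag{8}$$

We quote $\tilde C_2$ as it is derived in Equation (26) of [10], reading $j^{m_0}$ for the misprint $n^{m_0}$.

If $C'$ may depend on $f$, Theorem 1 gives (1) with exactly the constants (8). Indeed, the MSE is at most $\Psi_\gamma(n)$ for large $n$, and a large $C'$ covers the remaining $n$. In [10], however, $C'$ and $C''$ are common to the whole class. Under that reading the inequality is false.

**Proposition 1.** *Let $r=1$, $x=0$, $H=2$ and $m_0=2$. There are sequences as in Section 3 such that, for any fixed $C'$ and $C''$, inequality (1) with the constants (8) fails for some $n$ and some $f$ satisfying (4). This happens in each of the following cases:*

*(a) $f\in\mathcal F_1$, $\gamma=1/2$, and any flat-top kernel;*

*(b) $f\in\mathcal F_1^+$, $\gamma=0$, and any flat-top kernel with continuous $\lambda$ and $\lambda(3/2)=-1$.*

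**Remark 1.** Three steps in [10] need repair. The cross term between the martingale and the random bias is omitted. The factor $|1-\lambda|$ is bounded by $1$, although it may equal $2$. For $\gamma>0$, the probability $P(r(j)>r-\gamma+\delta_j)$ is treated as small, although it tends to one. The proof below uses none of these steps.

**Remark 2.** For $\gamma=0$, our constants are controlled by the same features of $f$ as (8). Take $\kappa$ close to $1$ and $d$ small. Then the last two conditions in (5) hold for $j>\max(n_1,n_2)$. The proof shows that the other requirements on $N$ hold beyond an index that depends on $f$ only through $r$, $\bar f$ and $\Delta_0(1)$. For $\gamma>0$ the same is true with $\Delta_{\gamma/(1+2r)}(1)$ in place of $\Delta_0(1)$.

### 4.3. Two Complements

Higher moments are useful for two further statements, on which Theorem 1 does not depend. The second covers the constant sequence $\rho_j$ used in an example of [10].

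**Proposition 2.**

*1°. Under the assumptions of Theorem 1, almost surely $|r(j)-r|<\delta_j$ for all large $j$. If (4) is weakened to $S_j(r+\tau)\to\infty$ for every $\tau>0$, then still $r(j)\to r$ a.s.*

*2°. Theorem 1 remains true, with other remainder constants, if $\rho_j\to\infty$ is weakened to $\rho_j\ge r$ for all large $j$.*

## 5. Technical Proofs

Besides Fourier inversion and elementary inequalities, Theorem 1 uses two textbook facts ([11], Chapter 12). First, a series of martingale differences with summable variances converges a.s. Second, if $\sum_j y_j/(j+1)$ converges, then $n^{-1}\sum_{j<n}y_j\to0$ (Kronecker's lemma).

### 5.1. Proof of Lemma 1

Let
$$J_j=\int_{A_j<|s|<B_j}|s|^{r+\delta_j}|\phi_j(s)-\phi(s)|\,ds.$$
Since $E|\phi_j(s)-\phi(s)|^2\le1/j$, Minkowski's inequality gives $(EJ_j^2)^{1/2}\le2B_j^{r+1+\delta_j}j^{-1/2}$. Hence $P(J_j>d)\le e_j$.

Suppose that $J_j\le d$. On the domain of integration $1\le|s|\le B_j$, so $|\hat S_j(t)-S_j(t)|\le d$ for $t\le r$. For the same reason $\hat S_j$ is non-decreasing, and adding $\eta_j$ to its argument multiplies it by at most $B_j^{\eta_j}=\kappa$. By (5),
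$$\hat S_j(r-\delta_j+\eta_j)<H\le\hat S_j(r-\eta_j).$$
The first grid point with $\hat S_j\ge H$ therefore lies between $r-\delta_j+\eta_j$ and $r+\delta_j-\eta_j$. Truncation at $\rho_j\ge r$ cannot increase its distance from $r$.

Finally, (3) gives $B_j^{2\rho_j}\le j$ for large $j$. Thus $\ln B_j=o(\ln j)$, which yields both asymptotic statements. ∎

### 5.2. Proof of Theorem 1

*One observation.* Write
$$K_{\hat h_j}(x-X_{j+1})-f(x)=\xi_j+b_j,$$
where $b_j$ is the conditional mean of the left side given $X_1,\dots,X_j$. The $\xi_j$ are martingale differences. Since $\hat h_j$ is a function of $X_1,\dots,X_j$, Fourier inversion gives

$$b_j=\frac1{2\pi}\int\big(\lambda(s\hat h_j)-1\big)\phi(s)e^{-isx}\,ds. \tag{9}$$

Also $EK_h^2(x-X_1)\le C_1/h$ for fixed $h$. Therefore

$$E\xi_j^2\le C_1E\hat h_j^{-1},\qquad |b_j|\le\beta(\hat h_j). \tag{10}$$

Let $j$ satisfy (5). On $[0,2r]$ we have $p'\le-2/(1+4r)^2$. So on the event $|r(j)-r|\le\delta_j-\eta_j$,
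$$\hat h_j^{-1}\le2j^{p(r(j))}\le2\theta_jj^{p(r-\delta_j)},\qquad \hat h_j\le j^{-p(r(j))}\le\theta_jj^{-p(r+\delta_j)}.$$
The complementary event has probability at most $e_j$, and there we use (6). By (10),

$$E\xi_j^2\le V_j,\qquad Eb_j^2\le W_j. \tag{11}$$

Lemma 1 gives $\theta_j\to0$ and $e_j=j^{-1+o(1)}$. Together with (2) and the identity $2rp(r)=1-p(r)$, this yields

$$V_j\le j^{p(r)+o(1)},\qquad W_j\le j^{p(r)-1+o(1)}. \tag{12}$$

*Assertion 2°.* Since $p(r)<1$, (11) and (12) show that
$$\sum_j\frac{E\xi_j^2}{(j+1)^2}<\infty,\qquad \sum_j\frac{E|b_j|}{j+1}<\infty.$$
Hence $\sum_j(\xi_j+b_j)/(j+1)$ converges a.s., and Kronecker's lemma gives $\hat f_n(x)\to f(x)$.

*Assertion 1°.* For $j$ satisfying (5) we have $v_j\ge C_1j^a$. If $\gamma>0$, then $a>p(r)$, so (12) gives (7) for large $j$. If $\gamma=0$, then by (2),
$$V_j\le2\theta_jv_j+j^{o(1)},\qquad W_j\le4\theta_j^{2r}w_j+j^{-1+o(1)},$$
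and again (7) holds for large $j$. Thus $N<\infty$.

The inequality $(y+z)^2\le2y^2+2z^2$, orthogonality of the $\xi_j$ and the Cauchy–Schwarz inequality give
$$E(\hat f_n(x)-f(x))^2\le\frac2{n^2}\sum_{j<n}E\xi_j^2+\frac2n\sum_{j<n}Eb_j^2.$$
By (6) and (10), the indices $j<N$ contribute at most the two remainder terms of the theorem. If $n>N$, then by (7) and (11) the other indices contribute at most

$$\frac\varepsilon{2n^2}\sum_{j=N}^nv_j+\frac\varepsilon n\sum_{j=N}^nw_j+\frac{\varepsilon C_1a}{4n}\sum_{j=N}^nj^{a-1}. \tag{13}$$

Over $1\le j\le n$, the average of $j^{a-1}$ is at most $n^{a-1}/a$, and the average of $j^a$ is at least $n^a/2$. By monotonicity, both bounds also hold over $N\le j\le n$. Hence
$$an\sum_{j=N}^nj^{a-1}\le2\sum_{j=N}^nj^a\le\frac2{C_1}\sum_{j=N}^nv_j.$$
So the third term of (13) is at most the first, and (13) is at most $\varepsilon\Psi_\gamma(n)$. ∎

### 5.3. Proof of Proposition 1

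For $l\ge1$ let $t_l=2^{5^l}$, $T_l=t_l^4$ and $\nu_l=2^{T_l}$, and let $\nu_0=1$. On the $l$-th block $\nu_{l-1}\le j<\nu_l$, put
$$A_j=t_l-1,\qquad B_j=t_l+1,\qquad \delta_j=\frac1{4l}.$$
Take $\rho_j=1$ on the first block, and define it on the others by $\bar h_j=3/(2T_l)$. Then $T_l=j^{o(1)}$, $\rho_j\to\infty$ and $B_j^{2(\rho_j+1+\delta_j)}=j^{1/4+o(1)}$. So (3) holds with $m_0=2$.

For non-negative weights with $\omega+\sum_l\omega_l\le1$, consider the continuous densities
$$f_k(y)=\frac{1-\cos y}{\pi y^2}\Big(1+\omega\cos T_ky+\sum_l\omega_l\cos t_ly\Big),$$
which are bounded by $\bar f=1$. The characteristic function of $f_k$ consists of the triangle $(1-|s|)^+$ and disjoint non-negative triangles of half-width one. The pair centered at $\pm T_k$ has total area $\omega$, and the pair at $\pm t_l$ has total area $\omega_l$. On block $l$, only the latter pair contributes to $S_j$.

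By (9) with $x=0$, every $b_j\le0$. Also, the MSE is at least $(n^{-1}\sum_{j<n}Eb_j)^2$. We let $k\to\infty$.

(a) Take $\omega_l=l/t_l$ and $\omega=T_k^{-1/2}$. Then $f_k\in\mathcal F_1$ and (4) holds. The functions $S_j$ do not depend on $k$, and $\Delta_{1/2}(1)$ is bounded in $k$. Hence the constants (8) are bounded, and the right side of (1) is at most $n^{-1/2+o(1)}$ uniformly in $k$. At $n=T_k^{5/2}$ this is $T_k^{-5/4+o(1)}$.

By Lemma 1, for each $j\in[n/2,n)$ we have
$$c/\hat h_j\le n^{1/3+o(1)}<T_k-1$$
with probability $1-o(1)$, uniformly in $j$. On this event (9) gives $b_j\le-\omega/(2\pi)$. The MSE is therefore at least $(1-o(1))/(16\pi^2T_k)$, and (1) fails for large $k$.

(b) Take $\omega=1/2$, $\omega_l=0$ for $l\le k$, and $\omega_l=1/(l^2t_l)$ for $l>k$. Then $f_k\in\mathcal F_1^+$ and (4) holds. For large $k$ we have $n_1=0$ and $n_2=\nu_k-1$.

Let $n=\nu_k$. Block $k$ contains a fraction $1-o(1)$ of the indices below $n$; the others number $\nu_{k-1}=n^{o(1)}$. Since $\Delta_0(1)\le T_k/2+1=O(\ln n)$, we have $\Psi_0(n)\to0$. Moreover, $z_{j+1}\le9/16+o(1)$ on block $k$. So the right side of (1) is at most $(9/16+o(1))/(4\pi^2)$.

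On block $k$ the function $\phi$ vanishes for $A_j<|s|<B_j$, so
$$E\hat S_j(\rho_j)\le2B_j^{\rho_j+1+\delta_j}j^{-1/2}=o(1).$$
Thus $r(j)=\rho_j$ and $\hat h_j=3/(2T_k)$ with probability $1-o(1)$, uniformly on the block. On this event, (9) and $\lambda(3/2)=-1$ give $b_j\le-(1-o(1))/(2\pi)$. The MSE is at least $(1-o(1))/(4\pi^2)$, and (1) again fails. ∎

### 5.4. Proof of Proposition 2

We use the classical counting bound for even moments. Fix an integer $m\ge m_0$ and expand $E|\sum_{k\le j}(e^{isX_k}-\phi(s))|^{2m}$. A term vanishes if some index occurs exactly once. At most $j^mm^{2m}$ terms remain, each of modulus at most $2^{2m}$. The argument of Section 5.1, applied in $L^{2m}$, then gives the probability bound of Lemma 1 with
$$e_j'=\Big(\frac{4mB_j^{r+1+\delta_j}}{d\sqrt j}\Big)^{2m}$$
in place of $e_j$. By (3), this is summable whenever $\rho_j\ge r$ eventually.

1°. The first claim follows from the Borel–Cantelli lemma. For the second, fix $0<\tau<r$ and note that $S_j(r-\tau)\to0$. The same moment bound, with $r+\tau$ in place of $r$ and arbitrary $d>0$, gives $\hat S_j(r-\tau)\to0$ and $\hat S_j(r+\tau)\to\infty$ a.s. Hence eventually $r-\tau<r(j)<r+\tau+\delta_j$.

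2°. By (3), $B_j\le j$ eventually, so $\theta_j\le\kappa^{-2/(1+4r)^2}$. Choose $\kappa$ so large that $8\max(\theta_j,\theta_j^{2r})\le\varepsilon$ for large $j$. Define $N$ after deleting the terms containing $e_j$ from $V_j$ and $W_j$. It is finite by the argument of Section 5.2. Restoring these terms, with $e_j'$ in place of $e_j$, adds at most
$$\frac{4C_1+2\beta^2(1)}n\sum_je_j'$$
to the risk bound. Both series in the proof of strong consistency still converge, because $\sum e_j'/j$ and $\sum\sqrt{e_j'}/j$ are finite. ∎

## 6. Conclusions

Under the assumptions of [10], the risk bound and the strong consistency of the adaptive estimator both follow from the two second-moment estimates (11). The leading term $\Psi_\gamma$ can be kept, with any positive coefficient. The original remainder constants cannot in general hold uniformly over the classes, and Theorem 1 replaces them by finite sums.

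## References

1. Rosenblatt, M. *Stochastic Curve Estimation*; Institute of Mathematical Statistics: Hayward, CA, USA, 1991.
2. Politis, D.N.; Romano, J.P. Multivariate density estimation with general flat-top kernels of infinite order. *J. Multivar. Anal.* **1999**, *68*, 1–25.
3. Lepskii, O.V. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **1990**, *35*, 454–466.
4. Goldenshluger, A.; Lepski, O. Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality. *Ann. Stat.* **2011**, *39*, 1608–1632.
5. Dziedziul, K.; Ćmiel, B. Density smoothness estimation problem using a wavelet approach. *ESAIM Probab. Stat.* **2014**, *18*, 130–144.
6. Wolverton, C.T.; Wagner, T.J. Asymptotically optimal discriminant functions for pattern classification. *IEEE Trans. Inf. Theory* **1969**, *15*, 258–265.
7. Devroye, L. On the pointwise and the integral convergence of recursive kernel estimates of probability densities. *Util. Math.* **1979**, *15*, 113–128.
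8. Wegman, E.J.; Davies, H.I. Remarks on some recursive estimators of a probability density. *Ann. Stat.* **1979**, *7*, 316–327.
9. Comte, F.; Marie, N. Bandwidth selection for the Wolverton–Wagner estimator. *arXiv* **2019**, arXiv:1902.00734.
10. Politis, D.N.; Tarassenko, P.F.; Vasiliev, V.A. Estimating smoothness and optimal bandwidth for probability density functions. *Stats* **2023**, *6*, 30–49.
11. Williams, D. *Probability with Martingales*; Cambridge University Press: Cambridge, UK, 1991.
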